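# ON THE EXACT EXPONENTIAL COST OF TRACKING FOR LINEAR SYSTEMS WITH CAPUTO DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a controllable linear system with constant coefficients, unconstrained controls and a Caputo derivative of order $\alpha\in(0,1)$. Its whole state has to follow a given curve on a window that opens after the initial time. We determine, asymptotically, which frequencies can be produced at which instants and in which directions by controls of exponentially large norm. If $\alpha$ is irrational, or its denominator is at least the controllability index, we obtain exact asymptotics of the best error under a norm bound $R$. It is $(\gamma+o(1))/\log R$ in the worst case over the unit ball of $AC^2$, and its square is $(\Lambda+o(1))/\log R$ for a fixed piecewise $AC^2$ target. The constants $\gamma$ and $\Lambda$ are explicit. Exact rates for the cheap-control linear-quadratic problem and for the constant-step gradient method follow.

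**Keywords:** Caputo derivative, functional controllability, cost of control, linear-quadratic problem, harmonic measure, gradient method.

**Mathematics Subject Classification:** 26A33, 49N10, 93B05, 30C85.

## 1. INTRODUCTION

The subject of this paper is the system

$$
\begin{cases}{}^CD^\alpha_{a+}x(t)=Ax(t)+Bu(t),\quad t\in[a,b]\text{ a.e.},\\ x(a)=0,\end{cases}\tag{1.1}
$$

with solution $x_u$, together with the index

$$
J_\eta(u)=\tfrac12|x_u(b)-c|^2+\tfrac12\|x_u-y\|^2_{L^2(d,b)}+\tfrac\eta2\|u\|^2.\tag{1.2}
$$

Here $\alpha\in(0,1)$, $a<d<b$, $\eta\ge0$, $c\in\mathbb R^n$ and $y\in L^2([d,b],\mathbb R^n)$. The controls range over the whole space $I^{1-\alpha}_{a+}(L^2)$, with the norm $\|u\|=\|D^{1-\alpha}_{a+}u\|_{L^2(a,b)}$.

Throughout, the constant matrices $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ satisfy the Kalman rank condition. Their controllability index $\kappa$ is the least $k$ with $\operatorname{rank}[B,\dots,A^{k-1}B]=n$. We write $q$ for the denominator of $\alpha$ in lowest terms, and put $q=\infty$ if $\alpha$ is irrational.

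Idczak and Walczak [9] studied (1.1)–(1.2) for $d=a$, $\eta=1$ and $\alpha>\frac12$. They proposed it as a tool for examining pointwise and functional controllability when the energy cost is counted. The quantity behind that proposal is

$$
E(y,c;R)=\inf_{\|u\|\le R}\Big(|x_u(b)-c|^2+\|x_u-y\|^2_{L^2(d,b)}\Big)^{1/2}.
$$

For $d=a$ the trajectories are not dense unless $\operatorname{rank}B=n$. For $d>a$, the memory of the interval $[a,d]$ can replace the missing inputs. We compute what this costs.

Define $\tau>0$ by $\sinh^2(\tau/2)=(d-a)/(b-d)$. For integers $r\ge1$ put

$$
W_r(\vartheta)=\frac{\pi r(b-d)}2\,|\sin\vartheta|\,\sin\frac{\vartheta}{2r}\,\sqrt{1+\frac{\sin^2(\vartheta/2r)}{\sinh^2(\tau/2r)}},\qquad 0\le\vartheta\le\pi r,\tag{1.3}
$$

and let $\gamma_r=\max W_r$, $\gamma_0=0$. From these functions we build, in Section 3, explicit subspaces $V_\ell(t)\subset\mathbb R^n$ that increase with $\ell>0$.

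Our main result, Theorems 5.2 and 6.1, describes the bounded trajectories produced by controls of norm $e^L$. Asymptotically, they can oscillate at the instant $t$ with a frequency $\lambda$ of order $L$ in the directions of $V_{L/\lambda}(t)$, and in no others. It yields the following formulas.

1. For every $\alpha\in(0,1)$, $g\in L^2([d,b],\mathbb R^n)$ and $\ell>0$,
$$\lim_{\lambda\to\infty}E(g\cos\lambda t,0;e^{\ell\lambda})^2=\frac12\int_d^b\operatorname{dist}^2(g(t),V_\ell(t))\,dt.$$

2. If $\kappa\le q$, then
$$\lim_{R\to\infty}\ \log R\ \sup\{E(y,y(b);R):\ |y(b)|^2+\|y'\|^2_{L^2}\le1\}=\gamma_{\kappa-1}.$$
Thus accuracy $\varepsilon$ on this class costs $\exp((\gamma_{\kappa-1}+o(1))/\varepsilon)$. The constant depends only on $a,d,b$ and $\kappa$. If $\kappa>q$, some constant targets cannot be approximated at all.

3. If $\kappa\le q$ and $y$ is piecewise $AC^2$ with jumps $z_j$ at finitely many points $t_j\in(d,b)$, then for every $c$
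$$\lim_{R\to\infty}\log R\cdot E(y,c;R)^2=\Lambda(y):=\frac1\pi\sum_j\int_0^\infty\operatorname{dist}^2(z_j,V_\ell(t_j))\,d\ell.\tag{1.4}$$

These results concern the leading term only, and the second one is restricted to $c=y(b)$.

Sections 2 and 3 contain auxiliary facts and a reduction to chains of fractional integrators. Section 4 contains the key estimate. The two halves of the main result are proved in Sections 5 and 6, and the three formulas in Section 7. Section 8 applies them to $\min J_\eta$ and to the gradient method.

Pointwise controllability of (1.1) with minimal energy is treated in [12]. For first-order systems, functional controllability goes back to [3]; the recent paper [17] lists its combination with a terminal condition among its open questions. That a nonlocal equation can imitate every function was discovered in [6] and proved for the scalar Caputo derivative in [5]. Fractional powers whose orders differ by non-integers are separated by the entanglement principles of [7, 11], and analytic continuation around a branch point is used for irrational $\alpha$ in [10]. The qualitative condition $\kappa\le q$ rests on the same idea. Our contribution is the exact cost.

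The closest quantitative results are bounds of the form $\exp(C\varepsilon^{-\mu})$, with unspecified constants, for nonlocal approximation problems [8, 14, 15]. We share their use of duality. For the truncated Hilbert transform, the sharp order of the dual estimate is obtained in [1] from a commuting differential operator, and the spectral theory for touching intervals is developed in [2]. These methods deal with a single kernel. Here several kernels of different orders act on one input, and the answer is governed by a harmonic measure on a surface with several sheets. We know of no earlier exact tracking cost for a fractional control system.

## 2. PRELIMINARIES

By $AC^2$ we mean the absolutely continuous functions with derivative in $L^2$. The space $AC_0^2$ consists of those on $[a,b]$ that vanish at $a$, with the norm $\|v'\|_{L^2}$. Functions on intervals are extended by zero.

The left and right Riemann–Liouville integrals on the line are $I^\beta_+$ and $I^\beta_-$, and $I^0_\pm$ is the identity; see [16]. We put $\hat f(\xi)=\int f e^{-i\xi t}dt$ and write $m(D)$ for the Fourier multiplier with symbol $m$. All spaces are complexified, which does not change $E$ for real targets.

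The letter $L$ denotes a real parameter tending to infinity. A quantity is *tempered* if it is $O(L^N)$ for some $N$, and *negligible* if it is $O(L^{-N})$ for every $N$. A *level* is a family $R_L>0$ with $\log R_L=L+O(\log L)$. We fix an even $\varrho\in C_c^\infty(-1,1)$ with $\varrho\ge0$ and $\int\varrho=1$, and put $\varrho_h=h^{-1}\varrho(\cdot/h)$.

The next three lemmas are standard.

**Lemma 2.1.** *Let $\mathcal I$ be a compact interval. Let $F$ be continuous on $\{t+is:t\in\mathcal I,\ 0\le s\le\delta\}$ and holomorphic inside, with $|F(t+is)|\le Ke^{-\lambda s}$ and $\lambda\ge1$. Then for $g\in C_c^\infty(\operatorname{int}\mathcal I)$ and every $N$,*
$$\Big|\int Fg\,dt\Big|\le C(N,\mathcal I,\delta)\,K\lambda^{-N}\|g\|_{C^{N+1}}.$$

*Proof.* The function $\tilde g(t+is)=\sum_{j\le N}g^{(j)}(t)(is)^j/j!$ satisfies $\bar\partial\tilde g=g^{(N+1)}(t)(is)^N/(2\,N!)$. Apply Green's formula to $F\tilde g$ on the rectangle. □

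**Lemma 2.2.** *Let $g\in C_c^\infty(\mathbb R)$ and $\phi\in C_c^\infty(\mathbb R\setminus\{0\})$, and let $m$ be positively homogeneous of degree $\beta>0$. Then for $f\in L^2(\mathbb R)$ and $L\ge1$,*
$$\big\|L^{-\beta}\phi(D/L)\,g\,m(D)f-(\phi m)(D/L)\,gf\big\|_{L^2}\le CL^{-1}\|f\|_{L^2}.$$

*Proof.* On the Fourier side the operator has the kernel
$$(2\pi)^{-1}\phi(\xi/L)\,\hat g(\xi-\xi')\,\big(m(\xi'/L)-m(\xi/L)\big).$$
For $\xi/L\in\operatorname{supp}\phi$, the last factor is at most $CL^{-1}(1+|\xi-\xi'|)^{\beta+1}$ in modulus. Young's inequality finishes the proof. □

We shall also use two simple facts about such $g$ and $\phi$. First, $\phi(D/L)\to0$ strongly, hence uniformly on compact subsets of $L^2$. Second,
$$\|\phi(D/L)\,g\,(f*\varrho_h-f)\|_{L^2}\le ChL\|f\|_{L^2}.\tag{2.1}$$
This follows by transposition, because $g\,\phi(-D/L)$ maps $L^2$ into $H^1$ with norm $O(L)$.

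**Lemma 2.3.** *Let $\mathcal K$ be a bounded operator between Hilbert spaces. The distance from $Y$ to $\{\mathcal Kv:\|v\|\le R\}$ is at most*
$$\sup\{|\langle\mu,Y\rangle|:\ \|\mu\|\le1,\ \|\mathcal K^*\mu\|\le\|Y\|/R\}.$$

*Proof.* If the distance is positive, the separation theorem shows that it equals $\operatorname{Re}\langle\mu,Y\rangle-R\|\mathcal K^*\mu\|$ for some unit vector $\mu$. □

## 3. REMARKS ON SYSTEM (1.1)

By Brunovský's theorem [4], there exist integers $\kappa=\kappa_1\ge\kappa_2\ge\dots\ge1$, a matrix $F_0$ and a basis $(e_{i,k})_{0\le k<\kappa_i}$ of $\mathbb R^n$ with the following properties. The vectors $e_{i,0}$ span $\operatorname{Im}B$, and $(A+BF_0)e_{i,k}=e_{i,k+1}$, where $e_{i,\kappa_i}=0$. We denote the dual basis by $(e^*_{i,k})$ and the coordinates of $x$ by $x_{i,k}$.

**Lemma 3.1.** *The trajectories of (1.1) are exactly the functions with $x_{i,k}=I^{k\alpha}_+v_i$, where $v_i\in AC_0^2$ are arbitrary scalar functions. The least norm of a control producing such a trajectory lies between $C^{-1}\sum_i\|v_i'\|_{L^2}$ and $C\sum_i\|v_i'\|_{L^2}$.*

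*Proof.* By [9, Section 3], for every $\alpha\in(0,1)$ the map $x\mapsto D^\alpha_{a+}x-Ax$ is a linear homeomorphism of $AC_0^2$ onto $I_{a+}^{1-\alpha}(L^2)$. Hence $x\in AC_0^2$ is a trajectory if and only if $D^\alpha_{a+}x-Ax$ takes values in $\operatorname{Im}B$. The smallest control is obtained by applying the pseudoinverse of $B$, and its norm is comparable to $\|x'\|_{L^2}$.

In this condition $A$ may be replaced by $A+BF_0$. It then reads $D_{a+}^\alpha x_{i,k}=x_{i,k-1}$ for $k\ge1$. Finally, $(I_+^{k\alpha}v)'=I_+^{k\alpha}v'$ on $[a,b]$. □

Put
$$T(\theta)=d+(b-d)\sin^2(\theta/2).$$
For $t\in[d,b]$ and $k\ge1$, let $\vartheta_k(t)$ be the point of $[(k-1)\pi,k\pi]$ at which $T=t$. With $r_i=\min(\kappa_i,q)-1$, define the *weights*

$$
w_{i,k}(t)=\begin{cases}0,&k=0,\\ W_{r_i}(\vartheta_k(t)),&1\le k\le r_i,\\ \infty,&k>r_i,\end{cases}
$$

and the subspaces
$$V_\ell(t)=\operatorname{span}\{e_{i,k}:\ w_{i,k}(t)<\ell\}.$$

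For $1\le k\le r_i$ the weight is continuous in $(t,a,d,b)$, positive and analytic on $(d,b)$, and zero at $d$ and $b$. The weights do not decrease with $k$, because $|\sin\vartheta_k(t)|$ does not depend on $k$. Moreover, $W_r(\vartheta)$ does not decrease with $r$, because $r\sin(\vartheta/2r)$ increases and $r\sinh(\tau/2r)$ decreases. Therefore

$$\max_{i,k,t}w_{i,k}(t)=\gamma_{\kappa-1}\qquad\text{if }\kappa\le q.\tag{3.1}$$

**Remark 3.2.** For a single input, $V_\ell(t)$ is spanned by the vectors $A^kB$ with $w_{1,k}(t)<\ell$.

In the proofs of Sections 4–6 we fix one chain and omit the index $i$. Its length is $p=\kappa_i$, and $r=\min(p,q)-1$. We put $\zeta_k=e^{-2\pi ik\alpha}$. The numbers $\zeta_1,\dots,\zeta_r$ are distinct and different from $1$.

## 4. A MAXIMUM PRINCIPLE

Let $r\ge1$. Denote by $\mathbb H$ the upper half-plane, and put
$$S=i(0,\tau],\qquad \Pi=\{\theta\in\mathbb H:\ 0<\operatorname{Re}\theta<\pi\}.$$
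The map $T$ sends $\Pi$ conformally onto $\mathbb H$ and omits $[d,b]$ on $\mathbb H$. The preimage of $[a,d)$ in $\mathbb H$ is $S+2\pi\mathbb Z$.

Let $\omega$ be the bounded harmonic function in $\mathbb H\setminus(S+2\pi r\mathbb Z)$ that equals $1$ on the slits and $0$ on the real axis. It is even and $2\pi r$-periodic in $\operatorname{Re}\theta$. Explicitly,

$$\omega=\frac1\pi\arg\frac{X-\sigma_0}{X+\sigma_0},\qquad X=\sqrt{\tan^2\frac\theta{2r}+\sigma_0^2}\in\mathbb H,\qquad\sigma_0=\tanh\frac\tau{2r}.$$

Differentiating $\frac1\pi\log\frac{X-\sigma_0}{X+\sigma_0}$ gives, for $\vartheta\in(0,\pi r)\setminus\pi\mathbb Z$,

$$
\frac{\partial\omega}{\partial\operatorname{Im}\theta}(\vartheta)=\Bigg(\pi r\sin\frac\vartheta{2r}\sqrt{1+\frac{\sin^2(\vartheta/2r)}{\sinh^2(\tau/2r)}}\Bigg)^{-1}=\frac{|T'(\vartheta)|}{W_r(\vartheta)}.\tag{4.1}
$$

On each horizontal line, $\omega$ is a nonincreasing function of the distance from $\operatorname{Re}\theta$ to $2\pi r\mathbb Z$. To see this, take $\vartheta\in(0,\pi r)$ and consider $\omega(\theta)-\omega(2\vartheta-\bar\theta)$ in the half-strip $\vartheta-\pi r<\operatorname{Re}\theta<\vartheta$. This difference is bounded, harmonic off $S$, nonnegative on $S$, and zero on the bottom and the sides. It is therefore nonnegative. Here and below we use the maximum principle for bounded functions with finitely many exceptional boundary points [13].

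**Lemma 4.1.** *There are numbers $a_{kl}$, depending only on $\alpha$ and $r$, with the following property. For every compact interval $\mathcal I\subset(d,b)$ and every $\sigma>0$ there exist $H,\delta,C>0$ such that (i) and (ii) hold for all $L\ge0$, $K>0$ and $1\le k\le r$. In the conclusions, $\theta\in\overline\Pi$ and $T(\theta)=t+is$ with $t\in\mathcal I$, $0\le s\le\delta$.*

*(i) Let $\Psi_1,\dots,\Psi_r$ be holomorphic in $\mathbb H$ and continuous on $\overline{\mathbb H}$, with $\Psi_l(\theta+2\pi)=\zeta_l\Psi_l(\theta)$. Suppose that $|\Psi_l|\le K$ for $\operatorname{Im}\theta\le H$ and that $|\sum_l\Psi_l|\le Ke^{-L}$ on $S$. Then*
$$\Big|\Psi_k+\sum_{l>k}a_{kl}\Psi_l\Big|\le CK\exp\big(-Ls(1/w_k(t)-\sigma)\big).$$

*(ii) Let $G_1,\dots,G_r$ be holomorphic in $\mathbb H\setminus(S+2\pi\mathbb Z)$ and continuous up to $\mathbb R\setminus\pi\mathbb Z$, with $G_l(\theta+2\pi)=\zeta_l^{-1}G_l(\theta)$. Suppose that the differences $G_l-G_1$ extend holomorphically across $S$, that $|G_l|\le Ke^L$ for $\operatorname{Im}\theta\le H$, and that $|G_l|\le K$ on $\mathbb R\setminus\pi\mathbb Z$. Then*
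$$\Big|G_k+\sum_{l<k}a_{kl}G_l\Big|\le CK\exp\big(Ls(1/w_k(t)+\sigma)\big).$$

*Proof.* Enumerate the integers as $j_1,j_2,j_3,\ldots=0,-1,1,-2,2,\ldots$ Then
$$\mathcal J=\{j_1,\dots,j_r\}=\{j_*,\dots,j_*+r-1\},\qquad j_*=-\lfloor r/2\rfloor.$$
Put $\vartheta_*=-2\pi j_*-\pi(r-1)$. This is $0$ for odd $r$ and $\pi$ for even $r$. Let $\omega_j(\theta)=\omega(\theta+2\pi j)$, and define the invertible matrices

$$\mathsf V=(\zeta_l^{\,j})_{j\in\mathcal J,\,1\le l\le r},\qquad\Delta(\theta)=\operatorname{diag}(e^{L\omega_j(\theta)})_{j\in\mathcal J}\,\mathsf V,\qquad\Theta=\operatorname{diag}(\zeta_l).$$

*Step 1: comparison of neighbouring sheets.* Suppose $\vartheta_*-2\pi\le\operatorname{Re}\theta\le\vartheta_*$. Then $\operatorname{Re}\theta+2\pi j_*$ is within $\pi$ of $-\pi r$. By periodicity and monotonicity of $\omega$,
$$\omega_{j_*}(\theta)=\omega_{j_*+r}(\theta)\le\omega_j(\theta)\quad\text{for all }j.\tag{4.2}$$

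For $f\in\mathbb C^r$ put $c_j=\sum_l\zeta_l^jf_l$. The vector $\Delta(\theta)f$ lists the numbers $e^{L\omega_j(\theta)}c_j$ for $j_*\le j<j_*+r$. The vector $\Delta(\theta+2\pi)\Theta f$ lists them for $j_*<j\le j_*+r$.

The $c_j$ satisfy the linear recurrence with characteristic roots $\zeta_1,\dots,\zeta_r$. So each of $c_{j_*}$, $c_{j_*+r}$ is a fixed combination of the other $r$ terms in this range. By (4.2), the matrix $\Delta(\theta+2\pi)\Theta\Delta(\theta)^{-1}$ and its inverse are bounded independently of $L$ and $\theta$. The same then holds for their transposes. Consequently, with constants independent of $L$ and $\theta$,

$$|\Delta(\theta+2\pi)\Theta f|\asymp|\Delta(\theta)f|,\qquad|\Delta(\theta+2\pi)^{-T}\Theta^{-1}f|\asymp|\Delta(\theta)^{-T}f|.\tag{4.3}$$

*Step 2: a subharmonic function.* Let $H>\tau$ and
$$Q=\{|\operatorname{Re}\theta-\vartheta_*|<3\pi/2,\ 0<\operatorname{Im}\theta<H\}.$$
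For $j\in\mathcal J$ and $\theta\in Q$ we have $|\operatorname{Re}\theta+2\pi j|<\pi r+\pi/2$. Hence $\omega_j$ is harmonic in $Q\setminus(S-2\pi j)$.

In case (i), put $P=\mathsf V\Psi$. Then $P_j(\theta)=\sum_l\Psi_l(\theta+2\pi j)$, so $|P_j|\le Ke^{-L}$ on $S-2\pi j$. Define
$$\Phi_j=\log^+\frac{|P_j|e^{L\omega_j}}{C_0K}.$$

In case (ii), put $P=\mathsf V^{-T}G$, that is, $G_l=\sum_{j\in\mathcal J}\zeta_l^jP_j$. Every slit $S-2\pi j$ that meets $\overline Q$ has $j\in\mathcal J$. Near this slit, $G_l(\theta)$ differs from $\zeta_l^jG_1(\theta+2\pi j)$ by a holomorphic function. So $P_j$ is the only component of $P$ that may be singular there. Define
$$\Phi_j=\log^+\frac{|P_j|e^{-L\omega_j}}{C_0K}.$$

Take $C_0$ large, depending only on $\mathsf V$. In both cases $0\le\Phi_j\le L$, and $\Phi_j$ is subharmonic off $S-2\pi j$. It tends to zero at that slit and at $\mathbb R\setminus\pi\mathbb Z$. Extended by zero to the slit, it is continuous and satisfies the mean value inequality there as well. Hence $\Phi=\max_{j\in\mathcal J}\Phi_j$ is subharmonic in $Q$.

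*Step 3: closing the estimate.* The function $\tilde\Phi=\Phi-L\operatorname{Im}\theta/H$ is nonpositive on the horizontal sides of $Q$, apart from finitely many points. Let $M_0<\infty$ be the supremum of $\max(\tilde\Phi,0)$ on the two segments $\operatorname{Re}\theta=\vartheta_*\pm\pi/2$ of $Q$.

The vertical sides of $Q$ are translates of these segments by $\mp2\pi$. By (4.3), $\tilde\Phi\le M_0+C_1$ on them, with $C_1$ independent of $L$ and $K$. On the two segments, the harmonic measure of the vertical sides is at most some $\chi_0<1$ depending only on $H$. The maximum principle gives $M_0\le\chi_0(M_0+C_1)$, and then $\tilde\Phi\le C_1/(1-\chi_0)$ in $Q$. Thus

$$|P_j|\le C_HK\exp\big(\mp L\omega_j+L\operatorname{Im}\theta/H\big)\quad\text{in }Q,\tag{4.4}$$

with the upper sign in case (i) and the lower sign in case (ii).

*Step 4: elimination.* For $\theta\in\Pi$ we have $|\operatorname{Re}\theta+2\pi j_k|\in((k-1)\pi,k\pi)$. Hence $\omega_{j_1}\ge\dots\ge\omega_{j_r}$ in $\Pi$. Each set $\{j_1,\dots,j_k\}$ consists of consecutive integers, so the corresponding Vandermonde matrices are invertible.

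In case (i), some combination of $P_{j_1},\dots,P_{j_k}$ therefore has the form $\Psi_k+\sum_{l>k}a_{kl}\Psi_l$. In case (ii), choose $a_{kl}$ for $l<k$ so that
$$\zeta_k^j+\sum_{l<k}a_{kl}\zeta_l^j=0\quad\text{for }j=j_1,\dots,j_{k-1}.$$
Then $G_k+\sum_{l<k}a_{kl}G_l$ is a combination of $P_{j_k},\dots,P_{j_r}$. In both cases the combination obeys (4.4) with $j=j_k$, up to a constant factor.

Finally, for $t\in\mathcal I$ and small $s$, (4.1) gives $\omega_{j_k}=s/w_k(t)+O(s^2)$, while $\operatorname{Im}\theta\le C_{\mathcal I}s$. It remains to take $H$ large and $\delta$ small. □

## 5. SIGNALS BELOW THE THRESHOLD

For a scalar $v\in AC_0^2$ let $\mathcal K_0v$ be the function $(I_+^{l\alpha}v)_{0\le l<p}$ on $[d,b]$ together with its value at $b$. This is an element of $L^2([d,b],\mathbb C^p)\times\mathbb C^p$.

We identify a functional $\mu$ on this space with the measures $\mu_l=\mu_l^0\,dt+\mu_l^1\delta_b$, paired bilinearly with functions. In view of Lemmas 2.3 and 3.1, we study families $\mu=\mu(L)$ such that

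$$\|\mu\|\le1\quad\text{and}\quad e^L\|\mathcal K_0^*\mu\|\text{ is tempered}.\tag{5.1}$$

This condition is preserved by complex conjugation.

Fix integers $N\ge2$ and $M\ge0$, with $M\ge p$ if $p>q$. Put $h=L^{-N}$, $\nu_l=\mu_l*\varrho_h^{(M)}$ and

$$\psi_l=I_-^{l\alpha}\nu_l-e^{-i\pi l\alpha}I_+^{l\alpha}\nu_l,\qquad1\le l<p.$$

**Lemma 5.1.** *Let $1\le k\le r$ and $\Xi>0$, and suppose $\Xi w_k<1$ on a compact interval $\mathcal I\subset[d,b]$. There are constants $a'_{kl}$ and a compact interval $\mathcal I'\subset(a,\infty)$ containing $\mathcal I$ in its interior, independent of $M$ and $N$, such that (5.1) implies that*
$$\int g(t)\,e^{-i\xi t}\Big(\psi_k+\sum_{l>k}a'_{kl}\psi_l\Big)dt$$
*is negligible. This holds uniformly for $|\xi|\le\Xi L$ and for $g\in C_c^\infty(\operatorname{int}\mathcal I')$ with $\|g\|_{C^j}\le C_jL^p$ for all $j$.*

*Proof.* Choose $a<a'<d'<d$ and $b'>b$ close to $a,d,b$. Let $w'_k$ be the weight for the triple $(a',d',b')$. By continuity we can choose this triple, an interval $\mathcal I'\subset(d',b')$ and $\sigma>0$ so that $1/w_k'\ge\Xi+2\sigma$ on $\mathcal I'$. We use Section 4 for the new triple.

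For large $L$, the functions $\nu_l$ are supported in $(d',b')$ and have tempered supremum norms. Put

$$\tilde\psi_l(\theta)=\frac1{\Gamma(l\alpha)}\int(s-T(\theta))^{l\alpha-1}\nu_l(s)\,ds,$$

where the branch is positive on the imaginary axis. This function is holomorphic in $\mathbb H$, continuous on $\overline{\mathbb H}$, and tempered for bounded $\operatorname{Im}\theta$. Since $s-T(\theta)\sim\frac14(b'-d')e^{-i\theta}$ as $\operatorname{Im}\theta\to\infty$, we have $\tilde\psi_l(\theta+2\pi)=\zeta_l\tilde\psi_l(\theta)$. For $\theta\in(0,\pi)$ we have $\tilde\psi_l(\theta)=\psi_l(T(\theta))$.

For $t\in[a',d']$ and large $L$, the function $v=\varrho_h^{(M)}(\cdot-t)$ is supported in $(a,d)$. Hence
$$\langle\mu,\mathcal K_0v\rangle=(-1)^M\sum_{l\ge1}I_-^{l\alpha}\nu_l(t).$$
By (5.1), $e^L\sum_l\tilde\psi_l$ is tempered on $S$.

If $q$ divides $l$, the kernel defining $\tilde\psi_l$ is a polynomial of degree less than $M$, so $\tilde\psi_l=0$. For $1\le j\le r$, let $\Psi_j$ be the sum of the $\tilde\psi_l$ with $\zeta_l=\zeta_j$. All these indices satisfy $l\ge j$.

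Lemma 4.1(i) now applies with a tempered $K$. The combination it provides has the form $\tilde\psi_k+\sum_{l>k}a'_{kl}\tilde\psi_l$. After multiplication by $e^{-i\xi(t+is)}$ it is bounded by $CKe^{-\sigma Ls}$. The assertion follows from Lemma 2.1. □

The first half of the main result is the following.

**Theorem 5.2.** *Let $g\in C_c^\infty(d,b)$ and $\phi\in C_c^\infty(\mathbb R\setminus\{0\})$. Suppose that $|\xi|\,w_{i,k}(t)<1$ for all $t\in\operatorname{supp}g$ and $\xi\in\operatorname{supp}\phi$. Then for every level $R_L$,*
$$\sup_{\|f\|_{L^2(\mathbb R)}\le1}E\big((g\,\phi(D/L)f)\,e_{i,k},\,0;\,R_L\big)\longrightarrow0.$$

*Proof.* For $k=0$ take $v=g\,\phi(D/L)f$, so that $\|v'\|_{L^2}=O(L)$ and $v(b)=0$. For $l\ge1$, the map sending $f$ to $I_+^{l\alpha}(gf)$ and its value at $b$ is compact on $L^2$. Since $\phi(D/L)^*\to0$ strongly, the components of $\mathcal K_0v$ with $l\ge1$ tend to zero uniformly in $f$.

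Let $1\le k\le r$. By Lemma 2.3 and transposition, it suffices to show that (5.1) implies
$$\|\phi(D/L)\,g\mu_k^0\|_{L^2}\to0\tag{5.2}$$
for all $g,\phi$ as in the theorem. Using a partition of unity and conjugation, we may assume that $\operatorname{supp}g\subset\mathcal I$ and $\operatorname{supp}\phi\subset(0,\Xi]$, with $\mathcal I$ and $\Xi$ as in Lemma 5.1.

Take $M=p$ and $N=2$. The symbols of $I^\beta_\pm$ are $(\pm i\xi)^{-\beta}$. Therefore $\psi_l=m_l(D)(\mu_l*\varrho_h)$, where

$$m_l(\xi)=i^pe^{i\pi l\alpha/2}(1-\zeta_l)\max(\xi,0)^{p-l\alpha}.$$

The Dirac part of $\mu_l$ contributes to $\psi_l$ a function that is uniformly bounded on $\operatorname{supp}g$, because $b\notin\operatorname{supp}g$.

Since $\zeta_k\ne1$, we may put $\phi_1=\phi/m_k$. By Lemma 5.1 and Plancherel's theorem,
$$\Big\|\phi_1(D/L)\,g\Big(\psi_k+\sum_{l>k}a'_{kl}\psi_l\Big)\Big\|_{L^2}$$
is negligible. Divide by $L^{p-k\alpha}$ and apply Lemma 2.2. The terms with $l>k$ and the Dirac parts tend to zero. The remaining term is $\phi(D/L)\,g\,(\mu_k^0*\varrho_h)+O(L^{-1})$. Together with (2.1), this proves (5.2). □

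If all weights are finite, low frequencies and the endpoints can be included, with a much smaller error.

**Theorem 5.3.** *Assume $\kappa\le q$. Let $t_*\in[d,b)$ and $\Xi>0$ satisfy $\Xi w_{i,k}<1$ on $[t_*,b]$ for all $i,k$. Let $g\in C^\infty([d,b])$ be supported in $[t_*,b]$, let $z\in\mathbb C^n$, and put $y_\xi(t)=g(t)e^{i\xi t}z$. Then for every level $R_L$, the quantity*
$$\sup_{|\xi|\le\Xi L}E(y_\xi,y_\xi(b);R_L)$$
*is negligible.*

*Proof.* We treat each chain separately, with $\mathcal I=[t_*,b]$, $M=0$ and arbitrary $N$. Choose one interval $\mathcal I'$ for all $k$. Extend $g$ to an element of $C_c^\infty(\operatorname{int}\mathcal I')$ and put $f=ge^{i\xi t}$. By Lemma 2.3 we must show that $\int f\,d\mu_k$ is negligible under (5.1), for $0\le k\le r$. If $r=0$, the steps concerning $k\ge1$ are void.

Apply Lemma 5.1 for $k=r,r-1,\dots,1$ in turn. It shows that $\int g_1e^{i\xi t}\psi_k\,dt$ is negligible for every test function $g_1$ allowed there. Applying this to $\bar\mu$ and conjugating, we may replace $e^{-i\pi k\alpha}$ by $e^{i\pi k\alpha}$ in the definition of $\psi_k$. As $k\alpha\notin\mathbb Z$, a combination of the two statements shows that

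$$\int g_1e^{i\xi t}\,I_-^{k\alpha}\nu_k\,dt\quad\text{is negligible for }1\le k\le r.\tag{5.3}$$

Write $f=I_+^{k\alpha}f_k$ with $f_k=I_+^{p-k\alpha}f^{(p)}$. Then
$$e^{-i\xi t}f_k(t)=\frac1{\Gamma(p-k\alpha)}\int_0^\infty s^{p-k\alpha-1}e^{-i\xi s}\big[(\partial+i\xi)^pg\big](t-s)\,ds.$$
So every derivative of $e^{-i\xi t}f_k$ is $O(L^p)$ on $\mathcal I'$. Moreover, $f_k$ vanishes to the left of $\operatorname{supp}g$, and $I_-^{k\alpha}\nu_k$ vanishes to the right of $b+h$. A fixed cutoff supported in $\operatorname{int}\mathcal I'$ can therefore be inserted in
$$\int f\nu_k\,dt=\int f_k\,I_-^{k\alpha}\nu_k\,dt.$$
By (5.3), this integral is negligible.

For $k=0$ take $v=f*\varrho_h$ on $[a,b]$. Then
$$\int f\nu_0\,dt=\langle\mu,\mathcal K_0v\rangle-\sum_{k\ge1}\int f\,I_-^{k\alpha}\nu_k\,dt,$$
which is negligible by (5.1) and (5.3).

Finally, $\int f\,d\mu_k-\int f\nu_k\,dt=O(hL)=O(L^{1-N})$, and $N$ is arbitrary. □

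## 6. SIGNALS ABOVE THE THRESHOLD

The second half of the main result shows that the threshold in Theorem 5.2 is exact at every instant and in every coordinate.

**Theorem 6.1.** *Let $g\in C_c^\infty(d,b)$ and $\phi\in C_c^\infty(\mathbb R\setminus\{0\})$. Suppose that $|\xi|\,w_{i,k}(t)>1$ for all $t\in\operatorname{supp}g$ and $\xi\in\operatorname{supp}\phi$. Let $\|u_L\|\le R_L$ for some level, and let the trajectories $x=x_{u_L}$ be bounded in $L^2(d,b)$. Then*
$$\|\phi(D/L)\,g\,x_{i,k}\|_{L^2}\longrightarrow0.$$

*Proof.* By Lemma 3.1, $x_l=I_+^{l\alpha}v$, where $e^{-L}\|v'\|_{L^2}$ is tempered and $v=x_0$ is bounded in $L^2(d,b)$.

If $k>r$, then $k\ge q$, and $x_{k-q}$ is the ordinary derivative of $x_k$ of the integer order $q\alpha$. Thus $gx_k$ is bounded in $H^1$, and the assertion follows.

Let $1\le k\le r$. By a partition of unity and conjugation, we may assume that $\operatorname{supp}\phi\subset(-\infty,-\Xi]$ and $\operatorname{supp}g\subset\operatorname{int}\mathcal I$, where $\Xi w_k>1$ on the compact interval $\mathcal I\subset(d,b)$. This time we choose $a'<a$ and $d<d'<b'<b$. We do so in such a way that $\mathcal I\subset(d',b')$ and the weight of the new triple satisfies $1/w_k'\le\Xi-2\sigma$ on $\mathcal I$, for some $\sigma>0$. Section 4 is used for the new triple.

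Let $\chi$ be smooth, with $\chi=1$ on $(-\infty,d]$ and $\chi=0$ on $[(d+d')/2,\infty)$. With $h=L^{-2}$, put
$$f=(\chi v)*\varrho_h,\qquad X_l=I_+^{l\alpha}f\quad(1\le l\le r).$$
For large $L$, the function $f$ is supported in a fixed compact subset of $(a',d')$, and $e^{-L}\|f\|_{C^1}$ is tempered. The function $X_l$ is the mollification of

$$I_+^{l\alpha}(\chi v)=x_l-I_+^{l\alpha}((1-\chi)v),\tag{6.1}$$

which is bounded in $L^2(d,b)$. Hence $X_l$ is bounded in $L^2(d',b')$ and has a tempered norm in $C^r([d',b'])$.

For $z=T(\theta)$ define

$$G_l(\theta)=(b'-z)^{r}\int\Big(\frac{b'-s}{b'-z}\Big)^{l\alpha}\frac{f(s)}{z-s}\,ds,$$

with the branch positive on the imaginary axis. We verify the hypotheses of Lemma 4.1(ii).

The function $G_l$ is holomorphic off $S+2\pi\mathbb Z$, continuous up to $\mathbb R\setminus\pi\mathbb Z$, and has the multiplier $\zeta_l^{-1}$. Near $S$, the kernels for different $l$ have the same residue at $s=z$. So $G_l-G_1$ is holomorphic across $S$. The Cauchy integral of a compactly supported $C^1$ function is bounded, so $|G_l|\le C_H\|f\|_{C^1}$ for $\operatorname{Im}\theta\le H$.

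It remains to bound $G_l$ on the real axis. For $s<t<b'$ and $\operatorname{Re}\nu>0$, the substitution $t'\mapsto(t'-t)/(t'-s)$ gives

$$\frac1{\Gamma(\nu)}\int_t^{b'}(t'-t)^{\nu-1}(t'-s)^{-\nu-1}dt'=\frac1{\Gamma(1+\nu)}\Big(\frac{b'-t}{b'-s}\Big)^{\nu}\frac1{t-s}.$$

Continue this identity analytically to $\nu=-l\alpha$. The left side becomes the right Riemann–Liouville derivative $D^{l\alpha}_{b'-}$ of $(\cdot-s)^{l\alpha-1}$. Integrating against $f$, we obtain

$$G_l(\theta)=\frac\pi{\sin\pi l\alpha}\,(b'-t)^rD^{l\alpha}_{b'-}X_l(t),\qquad t=T(\theta),\quad0<\theta<\pi.\tag{6.2}$$

Since $l\alpha<r$, Taylor's formula at $b'$ bounds the right side by $C\|X_l\|_{C^r([d',b'])}$. For real $\theta$, the modulus $|G_l(\theta)|$ depends only on $T(\theta)$. Thus Lemma 4.1(ii) applies with a tempered $K$.

Put $a_{kk}=1$. For $\xi\le-\Xi L$, the function $e^{-i\xi z}\sum_{l\le k}a_{kl}G_l$ is bounded by $CKe^{-\sigma Ls}$ at $z=t+is$, for $t\in\mathcal I$ and $0\le s\le\delta$. Apply Lemma 2.1 with the test function $g(t)(b'-t)^{-r}$, and use (6.2). With $\phi_1(\xi)=\phi(\xi)(-i\xi)^{-k\alpha}$, we find that

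$$\Big\|\phi_1(D/L)\,g\sum_{l\le k}\frac{a_{kl}}{\sin\pi l\alpha}\,D^{l\alpha}_{b'-}X_l\Big\|_{L^2}$$

is negligible.

On $(d',b')$ we have $D^{l\alpha}_{b'-}X_l=(-iD)^{l\alpha}(\mathbf 1_{[d',b']}X_l)$. Divide by $L^{k\alpha}$ and apply Lemma 2.2. The terms with $l<k$ tend to zero, and so $\phi(D/L)\,gX_k\to0$.

By (2.1) we may remove the mollification. The last term in (6.1) stays in a compact subset of $L^2(d,b)$, so its contribution also tends to zero. The proof is complete. □

## 7. THE OPTIMAL ERROR

Call a bounded family $(y_L)$ in $L^2([d,b],\mathbb C^n)$ *attainable* if $E(y_L,0;R_L)\to0$ for every level. Call it *forbidden* if $\langle x_{u_L},y_L\rangle_{L^2(d,b)}\to0$ for every family of trajectories as in Theorem 6.1. Each class is a linear space, closed with respect to the seminorm $\limsup\|y_L\|_{L^2}$.

Let $f_L$ be bounded in $L^2(\mathbb R)$. Under the hypothesis of Theorem 5.2, the family $(g\phi(D/L)f_L)e_{i,k}$ is attainable. Under that of Theorem 6.1, the family $(g\phi(D/L)f_L)e^*_{i,k}$ is forbidden.

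**Lemma 7.1.** *If $y_L^1$ is attainable and $y_L^2$ is forbidden, then for every level*
$$E(y_L^1+y_L^2,0;R_L)=\|y_L^2\|_{L^2}+o(1).$$

*Proof.* The upper bound is immediate. For the lower bound, let $u_L$ be optimal up to $o(1)$. Then $x_{u_L}$ is bounded in $L^2(d,b)$. The family $y_L^1$ is within $o(1)$ of trajectories of the same kind. Therefore
$$\langle y^1_L+y^2_L-x_{u_L},\,y^2_L\rangle=\|y^2_L\|^2+o(1),$$
and the Schwarz inequality gives the claim. □

**Theorem 7.2.** *For every $g\in L^2([d,b],\mathbb R^n)$ and $\ell>0$,*
$$\lim_{\lambda\to\infty}E(g\cos\lambda t,0;e^{\ell\lambda})^2=\frac12\int_d^b\operatorname{dist}^2(g(t),V_\ell(t))\,dt.$$

*Proof.* Put $L=\ell\lambda$. Write $g=g^1+g^2$ with $g^1(t)\in V_\ell(t)$ and $g^2(t)\perp V_\ell(t)$. The coefficient of $e_{i,k}$ in $g^1$ vanishes outside $\{w_{i,k}<\ell\}$. The coefficient of $e_{i,k}^*$ in $g^2$ vanishes a.e. outside $\{w_{i,k}>\ell\}$, since the set $\{w_{i,k}=\ell\}$ is finite.

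Approximate each coefficient in $L^2$ by a smooth function $g_0$ with compact support in the corresponding open subset of $(d,b)$. Let $g_1=1$ on $\operatorname{supp}g_0$ and $\phi=1$ near $\pm1/\ell$, with supports only slightly larger. Then
$$g_0\cos\lambda t=g_1\,\phi(D/L)(g_0\cos\lambda t)+o(1)\quad\text{in }L^2.$$
Hence $g^1\cos\lambda t$ is attainable and $g^2\cos\lambda t$ is forbidden. Apply Lemma 7.1 and the Riemann–Lebesgue lemma. □

Let
$$\mathcal Y=\{y\in AC^2([d,b],\mathbb R^n):\ |y(b)|^2+\|y'\|_{L^2}^2\le1\}.$$

**Theorem 7.3.** *If $\kappa\le q$, then*
$$\lim_{R\to\infty}\ \log R\ \sup_{y\in\mathcal Y}E(y,y(b);R)=\gamma_{\kappa-1}.$$
*If $\kappa>q$, there is a constant function $y$ with $\inf_RE(y,y(b);R)>0$.*

*Proof.* Let $\kappa\le q$, and put $\gamma=\gamma_{\kappa-1}$, $L=\log R$. Fix $\Xi>0$ with $\Xi\gamma<1$. The functions

$$\varphi_j(t)=\sqrt{\tfrac2{b-d}}\cos\lambda_j(t-d),\qquad\lambda_j=\frac{(j+\frac12)\pi}{b-d},\quad j\ge0,$$

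form an orthonormal basis of $L^2(d,b)$ and vanish at $b$. For $y\in\mathcal Y$ we have $y=y(b)+\sum_jc_j\varphi_j$ with
$$\sum_j\lambda_j^2|c_j|^2=\|y'\|_{L^2}^2\le1.$$
In particular $\sum_j|c_j|\le C$.

Deleting the terms with $\lambda_j>\Xi L$ changes $y$ by at most $1/(\Xi L)$ in $L^2$ and does not change $y(b)$. By (3.1), Theorem 5.3 applies with $g=1$ to each remaining exponential. Their sum is therefore reproduced with a negligible error by a control of norm at most $e^L$, uniformly in $y$. So the upper limit is at most $1/\Xi$, and hence at most $\gamma$.

For the lower bound, let $0<\ell<\gamma$. By (3.1) there are $i,k$ and a real $g_0\in C_c^\infty(d,b)$, $g_0\ne0$, with $w_{i,k}>\ell$ on its support. As in the previous proof, $y_L=g_0\cos(Lt/\ell)\,e^*_{i,k}$ is forbidden. Put $n_L=\|y_L'\|_{L^2}$, so that $n_L\sim L\|y_L\|_{L^2}/\ell$. Then $y_L/n_L\in\mathcal Y$, and Lemma 7.1 gives
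$$E(y_L/n_L,0;e^L)=n_L^{-1}E(y_L,0;n_Le^L)\sim\ell/L.$$
Letting $\ell\to\gamma$ proves the first assertion.

If $\kappa>q$, every trajectory satisfies the ordinary differential relation $x_{1,q}^{(q\alpha)}=x_{1,0}$. It passes to limits in $L^2(d,b)$, and the constant function $e_{1,0}$ violates it. □

**Theorem 7.4.** *Assume $\kappa\le q$. Let*
$$y=y_0+\sum_jz_j\mathbf 1_{(t_j,b]},$$
*where $y_0\in AC^2([d,b],\mathbb R^n)$, $z_j\in\mathbb R^n$, and the finitely many points $t_j\in(d,b)$ are distinct. Then for every $c\in\mathbb R^n$,*
$$\lim_{R\to\infty}\log R\cdot E(y,c;R)^2=\Lambda(y),$$
*with $\Lambda(y)$ given by (1.4).*

*Proof.* Put $L=\log R$. We use the fact that $E$ is subadditive and positively homogeneous in the triple $(y,c;R)$.

We first show that, for every level,
$$E(0,c;R_L)=o(L^{-1/2}),\tag{7.1}$$
uniformly for bounded $c$. Fix any $\Xi>0$. All weights vanish at $b$, so Theorem 5.3 applies with $t_*$ close to $b$ and some $g$ with $0\le g\le1$, $g(b)=1$. The function
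$$c\,g(t)\,\frac{\sin\Xi L(t-b)}{\Xi L(t-b)}$$
is an average of the signals considered there, so it is reproduced with a negligible error. It equals $c$ at $b$, and its $L^2$ norm is at most $|c|\sqrt{\pi/(\Xi L)}$. Since $\Xi$ is arbitrary, (7.1) follows.

Now take $\varepsilon>0$ with $\varepsilon\gamma_{\kappa-1}<1$, and define $f\in L^2(\mathbb R)$ by $\hat f(\xi)=\mathbf 1_{\{|\xi|>\varepsilon\}}/(i\xi)$. The function $\mathbf 1_{(0,\infty)}-f$ is smooth and bounded independently of $\varepsilon$, and its derivative is $\sin(\varepsilon t)/(\pi t)$. Thus $y=L^{-1/2}y_L+\tilde y_L$, where

$$y_L(t)=L^{1/2}\sum_jz_jf(L(t-t_j)),\qquad|\tilde y_L(b)|+\|\tilde y_L'\|_{L^2}\le C(1+\sqrt{\varepsilon L}),$$

and $\tilde y_L(b)$ is bounded. By Theorem 7.3 and (7.1),
$$L^{1/2}E(\tilde y_L,c;R_L)\le C\sqrt\varepsilon+o(1)$$
for every level, with $C$ independent of $\varepsilon$. By subadditivity, up to an error of this size, $L^{1/2}E(y,c;e^L)$ lies between
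$$E(y_L,0;2L^{1/2}e^L)\quad\text{and}\quad E(y_L,0;\tfrac12L^{1/2}e^L).$$
It therefore suffices to prove that $E(y_L,0;R_L)^2\to\Lambda(y)$ for every level.

Split $z_j\hat f(\xi)=\hat f_j^1(\xi)+\hat f_j^2(\xi)$, where the first term lies in $V_{1/|\xi|}(t_j)$ and the second is orthogonal to it. The coefficient of $e_{i,k}$ in $\hat f^1_j$ vanishes outside $\{|\xi|w_{i,k}(t_j)<1\}$. The coefficient of $e^*_{i,k}$ in $\hat f_j^2$ vanishes a.e. outside $\{|\xi|w_{i,k}(t_j)>1\}$.

Approximate each coefficient by a smooth $\hat f_0$ with compact support in the corresponding set, away from $0$. Let $\phi=1$ on $\operatorname{supp}\hat f_0$ with a slightly larger support, and let $g=1$ near $t_j$ with a small support. Then $f_L=L^{1/2}f_0(L(\cdot-t_j))$ satisfies $f_L=g\,\phi(D/L)f_L+o(1)$.

So the functions $f_j^1$ contribute an attainable family to $y_L$, and the functions $f_j^2$ a forbidden one. The contributions of different $t_j$ are asymptotically orthogonal. Lemma 7.1 gives

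$$E(y_L,0;R_L)^2\to\sum_j\|f_j^2\|^2_{L^2}=\frac1{2\pi}\sum_j\int_{|\xi|>\varepsilon}\operatorname{dist}^2(z_j,V_{1/|\xi|}(t_j))\,\frac{d\xi}{\xi^2}.$$

Substitute $\ell=1/|\xi|$. Since $V_\ell(t_j)=\mathbb R^n$ for $\ell>\gamma_{\kappa-1}$, the right side equals $\Lambda(y)$. □

**Remark 7.5.** Consider the system ${}^CD^\alpha_{a+}x_1=u$, ${}^CD^\alpha_{a+}x_2=x_1$. Here $\kappa=2\le q$ for every $\alpha\in(0,1)$, and the only nonzero weight is
$$w(t)=\pi(t-d)\sqrt{\frac{(t-a)(b-t)}{(d-a)(b-d)}}.$$
Thus $\gamma_1=\max_{[d,b]}w$. If the only jump of $y$ is a unit jump of its second coordinate at $t_1$, then $\Lambda(y)=w(t_1)/\pi$, whatever the value of $\alpha$.

## 8. OPTIMAL VALUE AND GRADIENT METHOD

Let $\mathcal Ku=(x_u|_{[d,b]},x_u(b))$ and $Y=(y,c)$, so that
$$J_\eta(u)=\tfrac12\|\mathcal Ku-Y\|^2+\tfrac\eta2\|u\|^2.$$
For $\eta>0$ let $J_\eta^*$ be the minimum of $J_\eta$. For a fixed step $0<\beta\le\|\mathcal K\|^{-2}$, consider also the gradient iteration
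$$u_0=0,\qquad u_{k+1}=u_k-\beta\nabla J_0(u_k).$$

**Theorem 8.1.** *Assume $\kappa\le q$. If the suprema are taken over $y\in\mathcal Y$ with $c=y(b)$, then*
$$\lim_{\eta\to0}\ \log^2(1/\eta)\,\sup J^*_\eta=\lim_{k\to\infty}\ \log^2k\ \sup J_0(u_k)=2\gamma_{\kappa-1}^2.$$
*For fixed $y$ and $c$ as in Theorem 7.4,*
$$\lim_{\eta\to0}\ \log(1/\eta)\,J^*_\eta=\lim_{k\to\infty}\ \log k\cdot J_0(u_k)=\Lambda(y).$$

*Proof.* Let $(\mathcal E,R)$ stand either for $(\sqrt{2J^*_\eta},\,\eta^{-1/2})$ or for $(\sqrt{2J_0(u_k)},\,\sqrt{\beta k})$. We claim that, for $R>1$,

$$E(y,c;R\|Y\|)\le\mathcal E\le E\big(y,c;R/\log^2R\big)+\log^{-2}R.\tag{8.1}$$

In the first case, comparison with $u=0$ shows that the minimizer has norm at most $R\|Y\|$. Also $\mathcal E\le\|\mathcal Ku-Y\|+\|u\|/R$ for every $u$.

In the second case, $Y-\mathcal Ku_k=(1-\beta\mathcal K\mathcal K^*)^kY$. For $0<\beta s^2\le1$ we have
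$$\frac{1-(1-\beta s^2)^k}{s}\le\sqrt{\beta k},\qquad s(1-\beta s^2)^k\le\frac1{\sqrt{\beta k}}.$$
By the spectral theorem, $\|u_k\|\le R\|Y\|$, and again $\mathcal E\le\|\mathcal Ku-Y\|+\|u\|/R$ for every $u$.

This proves (8.1) in both cases. Since $\log R\sim\frac12\log(1/\eta)$ in the first case and $\log R\sim\frac12\log k$ in the second, the assertions follow from Theorems 7.3 and 7.4. □

## REFERENCES

[1] R. Alaifari, L.B. Pierce, S. Steinerberger, *Lower bounds for the truncated Hilbert transform*, Rev. Mat. Iberoam. **32** (2016), 23–56.

[2] M. Bertola, A. Katsevich, A. Tovbis, *On the spectral properties of the Hilbert transform operator on multi-intervals*, J. Spectr. Theory **12** (2022), 339–379.

[3] R.W. Brockett, M.D. Mesarović, *The reproducibility of multivariable systems*, J. Math. Anal. Appl. **11** (1965), 548–563.

[4] P. Brunovský, *A classification of linear controllable systems*, Kybernetika **6** (1970), 173–188.

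[5] C. Bucur, *Local density of Caputo-stationary functions in the space of smooth functions*, ESAIM Control Optim. Calc. Var. **23** (2017), 1361–1380.

[6] S. Dipierro, O. Savin, E. Valdinoci, *All functions are locally s-harmonic up to a small error*, J. Eur. Math. Soc. **19** (2017), 957–966.

[7] A. Feizmohammadi, Y.-H. Lin, *Entanglement principle for the fractional Laplacian with applications to inverse problems*, arXiv:2412.13118.

[8] M.Á. García-Ferrero, A. Rüland, *On two methods for quantitative unique continuation results for some nonlocal operators*, arXiv:2003.06402.

[9] D. Idczak, S. Walczak, *On a linear-quadratic problem with Caputo derivative*, Opuscula Math. **36** (2016), 49–68.

[10] J. Janno, Y. Kian, *Inverse source problem with a posteriori boundary measurement for fractional diffusion equations*, arXiv:2207.06468.

[11] Y.-H. Lin, H. Liu, *Sharp entanglement and decay thresholds for fractional elliptic operators*, arXiv:2611.34585.

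[12] D. Mozyrska, D.F.M. Torres, *Minimal modified energy control for fractional linear control systems with the Caputo derivative*, arXiv:1004.3113.

[13] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[14] A. Rüland, *Quantitative invertibility and approximation for the truncated Hilbert and Riesz transforms*, arXiv:1708.04285.

[15] A. Rüland, M. Salo, *Quantitative approximation properties for the fractional heat equation*, arXiv:1708.06300.

[16] S.G. Samko, A.A. Kilbas, O.I. Marichev, *Fractional Integrals and Derivatives: Theory and Applications*, Gordon and Breach, Amsterdam, 1993.

[17] S. Zamorano, E. Zuazua, *Tracking controllability for finite-dimensional linear systems*, arXiv:2407.18641.
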